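# Tight Bounds for Routing Edge-Disjoint Paths Along Shortest Paths in Simple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum edge-disjoint paths* problem, as many terminal pairs as possible are to be joined by paths that share no edge. Kolliopoulos and Stein showed that the shortest-path-first greedy algorithm joins $\Omega(OPT^2/m)$ pairs in a graph with $m$ edges. We determine how far this guarantee can be improved for the unweighted problem on simple graphs with $n$ vertices. For all feasible values of the parameters, the worst-case output is
$$\Theta\left(\max\{1,\ OPT^2/m,\ OPT^{3/2}/n\}\right).$$
Our examples apply to every algorithm that irrevocably routes pairs along shortest available paths, in any order. In directed graphs they also apply to paths within a constant factor of shortest. In particular, the greedy ratio on simple directed graphs is $\Theta(n^{2/3})$, where the previous upper bound was $O((n\log n)^{2/3})$.

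The matching analysis rests on a new cut theorem. In every simple directed graph, deleting $O(n^2/\ell^2)$ edges makes every finite distance smaller than $\ell$. This extends the Even–Tarjan bound from one pair to all pairs at once, and removes the factor $\log^2(n/\ell)$ from a theorem of Varadarajan and Venkataraman.

**Keywords:** edge-disjoint paths, greedy algorithms, lower bounds, directed cuts.

## 1 Introduction

An instance of the *edge-disjoint paths* problem consists of a graph $G=(V,E)$ and a set $\mathcal T$ of *requests* $(s_i,t_i)$ with $s_i\ne t_i$. The goal is to route as many requests as possible on pairwise edge-disjoint paths. We write $OPT$ for the optimum, assumed positive, and put $n=|V|$ and $m=|E|$. The sets of vertices and edges used by a fixed optimal solution are $V_o$ and $E_o$.

All graphs in this paper are *simple*: they have no loops or parallel edges, although a directed graph may contain both $(x,y)$ and $(y,x)$. Capacities and profits are 1.

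**Sequential routing.** The algorithm Greedy_Path of Kolliopoulos and Stein [8] picks an unrouted request whose terminals are currently closest. It routes the request on a shortest path, deletes the edges of that path, and repeats until no unrouted request is connected. Its output has size $\Omega(\max\{OPT/\sqrt{|E_o|},\,OPT^2/|E_o|\})$ [8, Theorems 4.1 and 4.3].

One can try to improve this result by sharpening the analysis, or by choosing the requests and paths more cleverly. The following definition captures the second possibility.

**Definition 1.1** *A* sequential algorithm of stretch $\alpha$ *repeatedly selects, by an arbitrary rule, an unrouted request whose terminals are still connected. It routes the request on a path of length at most $\alpha$ times the current distance between those terminals, and deletes the edges of the path. It may stop at any time.*

No limit is placed on running time. Greedy_Path has stretch 1, and so does the exponential-time algorithm that finds the best order of requests and the best choice among shortest paths.

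**Overview of previous work.** Guruswami et al. [6] proved that an $m^{1/2-\varepsilon}$-approximation is NP-hard in directed graphs. Chekuri and Khanna [1] observed that this leaves room for improvement in dense graphs. They bounded the ratio of Greedy_Path by $O(n^{2/3})$ in undirected graphs and by $O(n^{4/5})$ in directed graphs. They also gave undirected and acyclic examples on which the ratio is $\Omega(n^{2/3})$.

The directed bound was lowered to $O(n^{3/4})$ by Hajiaghayi and Leighton [7], and to $O((n\log n)^{2/3})$ by Varadarajan and Venkataraman [9]. We know of no later improvement for this algorithm. Outside the class of Definition 1.1, linear programming gives an $O(\sqrt n)$-approximation in undirected and acyclic graphs [2].

| | previous | this paper |
|---|---|---|
| ratio of Greedy_Path | $\Omega(n^{2/3})$ [1], $O((n\log n)^{2/3})$ [9] | $\Theta(n^{2/3})$ |
| edges needed to separate all pairs at distance $\ge\ell$ | $O((n/\ell)^2\log^2(n/\ell))$ [9] | $\Theta((n/\ell)^2)$ |
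| algorithms with ratio $\Omega(n^{2/3})$ | Greedy_Path [1] | all sequential algorithms of constant stretch |

Table 1: Worst-case bounds for simple directed graphs.

**Summary of our contribution.** We construct examples that limit every sequential algorithm of stretch 1, for all feasible values of $n$, $m$ and $OPT$. We also show that Greedy_Path attains this limit up to a constant factor. Thus the analysis in [8] can be improved by one additional term, $OPT^{3/2}/|V_o|$, and no rule for ordering requests or breaking ties gains more than a constant in the worst case. The main technical work is a cut theorem, which we describe first.

### 1.1 Separating distant pairs

Even and Tarjan [4] showed that two vertices at distance $\ell$ in a simple directed graph can be separated by deleting $O(n^2/\ell^2)$ edges. The work in [1, 7, 9] is concerned with the corresponding question for many pairs at once. We prove that the same bound suffices (Theorem 2.1). Its constant is at most $\pi^2+o(1)$ as $\ell\to\infty$, and $n^2$ can be replaced by the number of pairs in the transitive closure.

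The order $n^2/\ell^2$ is necessary. A graph with $\ell+1$ layers of $w$ vertices, each joined completely to the next, has $w^2$ edge-disjoint paths from the first layer to the last.

We charge deleted edges to the vertex pairs they disconnect. Charging to lost reachability is familiar from work on directed multicut [3, 5]. The new ingredient is a way to find, in any simple graph of diameter $\ell$, a cut that disconnects about $\ell^2/\pi^2$ pairs per edge. We assign capacities according to distance from a source, and use a maximum flow to count the pairs disconnected by a minimum cut. The constant $\pi$ in this step is optimal (Theorem 4.2).

### 1.2 The limits of sequential routing

Chekuri and Khanna [1] showed how bounds on distant pairs lead to guarantees for Greedy_Path. Following their approach, we deduce that it routes $\Omega(OPT^{3/2}/|V_o|)$ requests and has ratio $O(|V_o|^{2/3})$ (Theorem 3.1). For undirected graphs, bounds of this order already follow from their methods. The directed case is new.

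The matching examples (Theorem 4.1) build on an idea from [1]: a short path consumes edges needed by many requests, while dense layers lengthen the alternatives using few vertices. In our construction every request is drawn onto such a destructive path, so the order of the requests is irrelevant. A second parameter controls how many destructive paths fit, which gives the whole range of values of $OPT$.

Section 2 proves the cut theorem and Section 3 applies it to Greedy_Path. Section 4, which can be read independently, gives the examples. Section 5 lists what remains open.

## 2 Separating distant pairs in a directed graph

### 2.1 Notation and basic facts

Throughout this section $H$ is a simple directed graph. A vertex $x$ *reaches* $y$ if there is a directed path, possibly empty, from $x$ to $y$. Let $R(H)$ be the number of ordered pairs $(x,y)$ with $x\neq y$ such that $x$ reaches $y$. The *diameter* of $H$ is its largest finite distance.

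An edge set $C$ *disconnects* $(x,y)$ if $x$ reaches $y$ in $H$ but not in $H-C$. We call $C$ *$\lambda$-profitable* if it disconnects more than $\lambda|C|$ pairs. Such a set is nonempty.

The following numbers will determine the capacities.

**Lemma 2.1** *There are absolute constants $\lambda_0,c_0$ with the following property. For every $\lambda\ge\lambda_0$ there are an integer $r\le\pi\sqrt\lambda+c_0\log\lambda$ and positive numbers $u_1,\dots,u_r$ of sum 1 such that*
$$\Big(\sum_{i<k}u_i\Big)\Big(\sum_{j>k}u_j\Big)+\frac1{\lambda r}>\lambda u_k^2\qquad(1\le k\le r).\tag{1}$$

**Proof.** Put $\delta=1/(2\sqrt\lambda)$, $\theta_0=0$ and $\theta_1=1/\lambda$. For $k\ge2$ let
$$\theta_k=\min\Big\{\frac\pi4,\ \theta_{k-1}+\frac{\delta\,\theta_{k-1}}{\theta_{k-1}+\delta}\Big\}.$$
Let $h$ be the first index with $\theta_h=\pi/4$. Set $r=2h$ and
$$u_k=u_{r+1-k}=\sin^2\theta_k-\sin^2\theta_{k-1}\qquad(1\le k\le h).$$
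These numbers are positive and sum to 1.

To bound $r$, write $x_k=\theta_k/\delta$. Then $x_1=2/\sqrt\lambda$, and $x_k=x_{k-1}+1-1/(1+x_{k-1})$ until the cap $\pi\sqrt\lambda/2$ is reached. While $x_k\le1$, each step multiplies it by at least $3/2$, so it exceeds 1 after $O(\log\lambda)$ steps. Each later uncapped step adds at least $1/2$. Hence there are $O(\sqrt\lambda)$ such steps, and the $j$-th of them adds at least $1-2/j$. Summing gives $h\le\pi\sqrt\lambda/2+O(\log\lambda)$.

By symmetry it suffices to prove (1) for $k\le h$. For $k=1$ and large $\lambda$ we have $\lambda u_1^2\le\lambda^{-3}<1/(\lambda r)$.

For $2\le k\le h$, put
$$M=\sin\theta_{k-1}\cos\theta_k,\qquad \sigma=\sin(\theta_k-\theta_{k-1}).$$
The product of sums in (1) equals $M^2$, and $u_k=\sigma\sin(\theta_k+\theta_{k-1})=\sigma(2M+\sigma)$. Both angles are at most $\pi/4$, so $M\ge 2\theta_{k-1}/\pi\ge\theta_{k-1}/2$. Therefore
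$$\sigma\le\frac{\delta\,\theta_{k-1}}{\theta_{k-1}+\delta}\le\frac{2\delta M}{2M+\delta}\le\delta .$$
It follows that $u_k\le2\delta M$, that is, $\lambda u_k^2\le M^2$. ∎

### 2.2 The cutting algorithm

Fix $\lambda\ge\lambda_0$ and take $r,u_1,\dots,u_r$ from Lemma 2.1. Suppose that $H$ has diameter at least $r+4$. Choose $s,t$ with $\mathrm{dist}(s,t)=r+4$.

Let $W$ be the set of vertices that are reached by $s$ and reach $t$. Any path between two vertices of $W$ stays in $W$. The *level* of $v\in W$ is $\mathrm{dist}(s,v)-2$. An edge raises the level by at most one. Within $W$, the out-neighbors of $s$ have level $-1$ and the in-neighbors of $t$ have level at least $r+1$.

For $1\le i\le r$, let $E_i$ be the set of edges from level $i-1$ to level $i$, and give each of them capacity $u_i^{-2}$. A *chain* is a sequence $(e_1,\dots,e_r)$ with $e_i\in E_i$ such that, for each $i<r$, the head of $e_i$ reaches the tail of $e_{i+1}$ in $H$. A shortest path from $s$ to $t$ contains a chain.

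We consider three kinds of edge sets.

- $C$ is a minimum-capacity subset of $E_1\cup\dots\cup E_r$ that meets every chain. It is nonempty.
- For $v\in W$, the set $C_v^-$ consists of the edges $(s,z)$ such that $z$ reaches $v$.
- For $v\in W$, the set $C_v^+$ consists of the edges $(z,t)$ such that $v$ reaches $z$.

We will show that one of these sets is $\lambda$-profitable, so that the algorithm in Figure 1 is well defined.

> ALGORITHM FAR_CUT$(H,\lambda)$
>
> **Step 1.** If the diameter of $H$ is less than $r+4$, halt.
>
> **Step 2.** Choose $s,t$ at distance $r+4$. Form $C$ and the sets $C_v^-,C_v^+$ for $v\in W$.
>
> **Step 3.** Delete from $H$ one of these sets that is $\lambda$-profitable. Return to Step 1.

Figure 1: Algorithm Far_Cut.

Chains are the source-to-sink paths of a layered network whose capacitated nodes are the edges in $E_1,\dots,E_r$. By the max-flow min-cut theorem, there is a family $\mathcal P$ of chains with weights $f_P>0$ that respects the capacities and has total weight equal to the capacity of $C$. Since every chain meets $C$, this equality gives the last two of the following properties.

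**(a)** The chains of $\mathcal P$ through an edge of $E_i$ have total weight at most $u_i^{-2}$.

**(b)** Equality holds in (a) for every edge of $C$.

**(c)** Each $P\in\mathcal P$ contains exactly one edge of $C$.

Let $k(P)$ be the index of the edge in (c). For $P=(e_1,\dots,e_r)\in\mathcal P$ with $k=k(P)$, call the endpoints of $e_1,\dots,e_{k-1}$ and the tail of $e_k$ *early*. Call the head of $e_k$ and the endpoints of $e_{k+1},\dots,e_r$ *late*. In addition, the out-neighbors of $s$ in $W$ are early and the in-neighbors of $t$ in $W$ are late.

**Lemma 2.2** *Let $x$ be early of level $p$ and let $y$ be late of level $q>p$. Every path from $x$ to $y$ contains an edge of $C$.*

**Proof.** Take such a path. For each $i$ with $p<i\le q$ and $1\le i\le r$, select the edge on which the path first attains level $i$. This edge lies in $E_i$, and the selected edges appear on the path in increasing order of $i$.

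If $p\ge1$, prepend the first $p$ edges of a chain that makes $x$ early. These edges avoid $C$, and the head of the last one reaches $x$. If $q<r$, append the last $r-q$ edges of a chain that makes $y$ late. These also avoid $C$, and $y$ reaches the tail of the first one.

The result is a chain, so it meets $C$. It can do so only in one of the selected edges. ∎

Let $D(p,q)$ be the number of pairs $(x,y)$ disconnected by $C$ in which $x$ has level $p$ and $y$ has level $q$. The next lemma is the key step. It bounds two of these numbers together, so that the unknown degrees cancel.

**Lemma 2.3** *For $1\le i<j\le r$, let $\mathcal P_{ij}=\{P\in\mathcal P: i<k(P)<j\}$. Then*
$$D(i-1,j-1)+D(i,j)\ \ge\ 2u_iu_j\sum_{P\in\mathcal P_{ij}}f_P .$$

**Proof.** All chains in this proof belong to $\mathcal P_{ij}$. Write $(a_P,b_P)$ and $(c_P,d_P)$ for the $i$-th and $j$-th edges of $P$. The vertices $a_P,b_P$ are early, the vertices $c_P,d_P$ are late, and $b_P$ reaches $c_P$. Define
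$$\varphi(b)=\sum_{P:\,b_P=b}f_P,\qquad \psi(c)=\sum_{P:\,c_P=c}f_P .$$

By (a), the chains with $b_P=b$ use at least $u_i^2\varphi(b)$ different edges into $b$. Because $H$ is simple, these edges have different tails. So for every $P$, at least $u_i^2\varphi(b_P)$ early vertices of level $i-1$ reach $c_P$. Lemma 2.2 shows that $C$ disconnects all of them from $c_P$.

For a fixed $c$, average this bound over the chains with $c_P=c$, using the weights $f_P/\psi(c)$. Summing over $c$ gives
$$D(i-1,j-1)\ge\sum_Pf_P\,u_i^2\,\frac{\varphi(b_P)}{\psi(c_P)} .$$

Likewise, the chains through $c_P$ leave it on at least $u_j^2\psi(c_P)$ different edges of $E_j$. Their heads are distinct late vertices of level $j$, and $b_P$ reaches all of them. Averaging for each fixed $b$ with the weights $f_P/\varphi(b)$ gives
$$D(i,j)\ge\sum_Pf_P\,u_j^2\,\frac{\psi(c_P)}{\varphi(b_P)} .$$
Add the two inequalities and use $u_i^2z+u_j^2/z\ge2u_iu_j$ for $z>0$. ∎

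Lemma 2.3 gives nothing for chains that are cut at their first or last edge. The sets $C_v^\pm$ take care of these.

**Lemma 2.4** *Suppose that no set $C_v^-$ or $C_v^+$ is $\lambda$-profitable. Then $C$ disconnects at least $\frac1{\lambda r}\sum_{P\in\mathcal P}f_P$ pairs $(x,y)$ in which $x$ has level $-1$ or $y$ has level greater than $r$.*

**Proof.** Let $v$ be a late vertex of level $j$, $1\le j\le r$, that is entered by $d$ edges of $E_j$. The set $C_v^-$ disconnects $s$ from the $d$ distinct tails of these edges. Hence $|C_v^-|\ge d/\lambda$. By Lemma 2.2, $C$ disconnects $(z,v)$ for every $(s,z)\in C_v^-$.

By (a), at least $u_j^2\sum_{P:\,k(P)\le j}f_P$ edges of $E_j$ have a late head. Summing over $v$ and $j$, we obtain at least
$$\frac1\lambda\sum_Pf_P\sum_{j\ge k(P)}u_j^2$$
disconnected pairs whose first vertex has level $-1$.

Next let $v$ be an early vertex of level $i-1$, $1\le i\le r$, that is left by $d$ edges of $E_i$. The set $C_v^+$ disconnects their $d$ heads from $t$, so $|C_v^+|\ge d/\lambda$. By Lemma 2.2, $C$ disconnects $(v,z)$ for every $(z,t)\in C_v^+$. The same summation gives at least
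$$\frac1\lambda\sum_Pf_P\sum_{i\le k(P)}u_i^2$$
disconnected pairs whose first vertex has nonnegative level and whose second vertex has level greater than $r$.

The two families of pairs are disjoint. Finally, $\sum_iu_i^2\ge1/r$ by the Cauchy–Schwarz inequality. ∎

**Lemma 2.5** *One of the sets formed in Step 2 is $\lambda$-profitable.*

**Proof.** Assume that none of the sets $C_v^\pm$ is. Sum Lemma 2.3 over all $i<j$. Each $D(p,q)$ with $0\le p<q\le r$ occurs at most twice, so
$$\sum_{0\le p<q\le r}D(p,q)\ \ge\ \sum_Pf_P\Big(\sum_{i<k(P)}u_i\Big)\Big(\sum_{j>k(P)}u_j\Big).$$
The pairs of Lemma 2.4 are not counted on the left. Adding them and applying (1), we find that $C$ disconnects more than $\lambda\sum_Pf_Pu_{k(P)}^2$ pairs. By (b) and (c), $\sum_Pf_Pu_{k(P)}^2=|C|$. ∎

We can now prove the main result of this section.

**Theorem 2.1** *There is an absolute constant $\kappa$ such that, for every simple directed graph $H$ and every integer $\ell\ge1$, one can delete at most $\kappa R(H)/\ell^2$ edges and leave a graph of diameter less than $\ell$. For large $\ell$, the constant $\kappa$ can be replaced by $\pi^2+O((\log\ell)/\ell)$.*

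**Proof.** For $\ell$ above a suitable constant $\ell_0$, we can choose $\lambda=(\ell-O(\log\ell))^2/\pi^2$ so that $\lambda\ge\lambda_0$ and $r+4\le\ell$. Run Far_Cut$(H,\lambda)$. Each round lowers $R$ by more than $\lambda$ times the number of edges it deletes. The algorithm therefore halts after deleting at most $R(H)/\lambda$ edges.

For $\ell\le\ell_0$, delete all edges. There are at most $R(H)\le\ell_0^2R(H)/\ell^2$ of them. ∎

**Corollary 2.1** *Let $H$ be a simple directed graph on $n$ vertices. Consider paths with nonnegative weights, each joining a pair at distance at least $\ell$ in $H$, such that every edge carries weight at most 1. Their total weight is at most $\kappa n^2/\ell^2$. It is at most $(\pi^2+o(1))n^2/\ell^2$ as $\ell\to\infty$.*

**Proof.** Each path contains an edge deleted in Theorem 2.1. Otherwise its ends would remain connected, and would therefore be at distance less than $\ell$. ∎

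## 3 The guarantee of the greedy algorithm

Let $y_*$ be the optimum of the fractional relaxation, in which each edge and each request carries at most one unit of flow.

**Theorem 3.1** *Suppose Greedy_Path routes $g$ requests in a simple directed or undirected graph. Then*
$$g\ge\frac{OPT^{3/2}}{3\sqrt\kappa\,|V_o|}\qquad\text{and}\qquad\frac{OPT}{g}\le(1+o(1))\,(\pi|V_o|)^{2/3},$$
*where $o(1)$ refers to $|V_o|\to\infty$. Both bounds also hold with $y_*$ in place of $OPT$ and $n$ in place of $|V_o|$.*

**Proof.** Call a path of the optimal solution *alive* if its request is unrouted and none of its edges has been deleted. Let $F_i$ be the number of alive paths after $i$ iterations. Then $F_0=OPT$ and $F_g=0$.

Let $\ell_i$ be the length of the $i$-th greedy path. That path kills at most one optimal path per edge, and at most one more by routing its request. Hence
$$F_{i-1}-F_i\le\ell_i+1\le2\ell_i.\tag{2}$$

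Let $H$ be the union of the paths alive just before iteration $i$, each directed from its source to its sink. This is a simple directed graph on at most $|V_o|$ vertices, and every path in it is still available to the algorithm. By the greedy rule, the ends of each alive path are at distance at least $\ell_i$ in $H$. Corollary 2.1 gives $\ell_i\sqrt{F_{i-1}}\le\sqrt\kappa\,|V_o|$. Together with (2), this yields
$$F_{i-1}^{3/2}-F_i^{3/2}\le\tfrac32\sqrt{F_{i-1}}\,(F_{i-1}-F_i)\le3\sqrt\kappa\,|V_o| .$$
Summing over $i$ proves the first bound.

For the second, put $z=(\pi|V_o|)^{2/3}$. If $\ell_i\le z$, then $F_{i-1}-F_i\le z+1$ by (2). If $\ell_i>z$, then Corollary 2.1 gives
$$F_{i-1}-F_i\le F_{i-1}\le(\pi^2+o(1))|V_o|^2/z^2=(1+o(1))z.$$
Sum over $i$ again.

For $y_*$, decompose an optimal flow into paths and let $F_i$ be the total weight of the alive ones. The argument is unchanged. ∎

## 4 Matching examples

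### 4.1 Examples for sequential algorithms

Fix positive integers $p,q,\alpha$, and put
$$h=p^2,\qquad w=pq,\qquad L=2h+3.$$
To *join* one vertex set to another means to add all edges from the first to the second. The graph $G(p,q,\alpha)$ has three parts.

- The *core* has layers $X_0,\dots,X_L$, each joined to the next. The layers $X_0$ and $X_L$ have $w$ vertices, and $X_1$ and $X_{L-1}$ have $2w$. The *narrow* layers $X_2,\dots,X_{2h+1}$ have $q$ vertices each.
- The *feeder* has layers $Y_i$ for $-2\alpha L\le i\le2h$, each of size $w$ and joined to the next. We join $X_0$ to the first of these layers, and $Y_{2j}$ to $X_{2j}$ for $1\le j\le h$.
- The *drain* has layers $Z_i$ for $3\le i\le L+2\alpha L$, each of size $w$ and joined to the next. We join $X_{2j+1}$ to $Z_{2j+1}$ for $1\le j\le h$, and the last drain layer to $X_L$.

The requests are the $w^2$ pairs in $X_0\times X_L$. The graph is simple and acyclic, with $O(\alpha p^3q)$ vertices and $O(\alpha p^4q^2)$ edges.

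**Lemma 4.1** *All $p^2q^2$ requests can be routed on edge-disjoint paths.*

**Proof.** Label $X_0$, $X_L$ and every feeder and drain layer by $[p]\times[q]$. Label every narrow layer by $[q]$. For the request $(\sigma,\tau)$ with $\sigma=(a,x)$ and $\tau=(b,y)$, put $j=(a-1)p+b$. Route it as follows.

1. From $\sigma\in X_0$, follow the feeder up to $Y_{2j}$, using label $\tau$ in even layers and $\sigma$ in odd layers.
2. Move to $x\in X_{2j}$, then to $y\in X_{2j+1}$, and then to $\sigma\in Z_{2j+1}$.
3. Follow the drain with the same parity rule, and finish at $\tau\in X_L$.

The first feeder layer has even index and the last drain layer has odd index. So each edge in parts 1 and 3 has end labels $\sigma$ and $\tau$, in an order fixed by its position. Each edge in part 2 determines $j$, $x$ and $y$. In both cases the edge determines the request, so no edge is used twice. ∎

**Lemma 4.2** *A sequential algorithm of stretch $\alpha$ routes at most $q^2$ requests in $G(p,q,\alpha)$. The same holds for stretch 1 in the underlying undirected graph.*

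**Proof.** Call a path *straight* if it consists of one vertex from each of $X_0,\dots,X_L$, in that order. It has length $L$.

We first show that a request with an available straight path must be routed on a straight path. In the directed graph, any other path traverses the feeder from its first layer to $Y_2$, or the drain from $Z_{2h+1}$ to its last layer. Its length therefore exceeds $\alpha L$.

In the undirected graph, give each vertex of $X_i$, $Y_i$ or $Z_i$ the height $\min\{L,\max\{0,i\}\}$. Every edge changes the height by at most one, and edges between the core and the other two parts do not change it. Hence a path from $X_0$ to $X_L$ of length at most $L$ is straight.

Now suppose that fewer than $q^2$ requests have been routed, all on straight paths. Some edge from $X_2$ to $X_3$ remains. Each vertex of $X_3,\dots,X_{2h}$ has equally many remaining edges to the preceding and to the following core layer. So that edge extends through the narrow layers to a path from some $x\in X_2$ to some $y\in X_{2h+1}$.

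Let $(\sigma,\tau)$ be any unrouted request. Fewer than $w$ routed paths contain $\sigma$. Fewer than $q$ contain $x$, because $x$ still has an edge to $X_3$. Since $|X_1|=2w\ge w+q$, some vertex of $X_1$ retains both its edge from $\sigma$ and its edge to $x$. In the same way $y$ is connected to $\tau$ through $X_{L-1}$. Thus every unrouted request has an available straight path.

By induction, the first $q^2$ paths chosen are straight. Together they use all edges between narrow layers. After that, no edge in either direction connects
$$X_0\cup X_1\cup\bigcup_{j=1}^hX_{2j}\cup\bigcup_iY_i$$
to its complement, which contains $X_L$. No further request can be routed. ∎

In a simple graph $OPT\le\min\{m,n^2\}$, so the next theorem covers all feasible parameter values.

**Theorem 4.1** *Let $n,m,K,\alpha$ be positive integers with $K\le\min\{m,n^2\}$. There is an instance on a simple acyclic graph with $O(\alpha n)$ vertices, $O(\alpha m)$ edges and $OPT=K$ on which every sequential algorithm of stretch $\alpha$ routes at most*
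$$16\max\{1,\ K^2/m,\ K^{3/2}/n\}$$
*requests. For stretch 1 the same bound holds on the underlying undirected graph.*

**Proof.** Let $z=\min\{K,\,m/K,\,n/\sqrt K\}$, so that $z\ge1$. Put $p=\lfloor\sqrt z\rfloor$ and $q=\lceil\sqrt K/p\rceil$. Then $z/4\le p^2\le z$ and $K\le p^2q^2\le4K$.

The graph $G(p,q,\alpha)$ has $O(\alpha z\sqrt K)=O(\alpha n)$ vertices and $O(\alpha zK)=O(\alpha m)$ edges. Keep any $K$ of its requests. Lemma 4.1 gives $OPT=K$. Lemma 4.2 bounds the output by $q^2\le16K/z$. ∎

**Corollary 4.1** *Over simple graphs with $O(n)$ vertices, $O(m)$ edges and $OPT=K\le\min\{m,n^2\}$, the smallest output of Greedy_Path is $\Theta(\max\{1,K^2/m,K^{3/2}/n\})$. Its worst-case ratio is $\Theta(\min\{\sqrt m,\,n^{2/3}\})$. This holds for directed, acyclic and undirected graphs alike. No sequential algorithm of stretch 1 improves either bound by more than a constant factor.*

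**Proof.** The guarantees follow from Theorem 3.1 and the bounds of [8] quoted in Section 1. The examples are those of Theorem 4.1 with $\alpha=1$. For the ratio, take $K=\lfloor\min\{\sqrt m,n^{2/3}\}\rfloor$. ∎

### 4.2 An example for the cutting algorithm

The constant $\pi$ in Section 2 cannot be lowered by a better choice of profitable sets.

**Theorem 4.2** *As $\lambda\to\infty$, the largest diameter of a simple directed graph with no $\lambda$-profitable set is $\pi\sqrt\lambda+O(\log\lambda)$.*

**Proof.** The upper bound follows from Lemmas 2.1 and 2.5.

For the lower bound, let $\ell=\lfloor\pi\sqrt\lambda\rfloor-3$ and $\gamma=\pi/(\ell+2)$. Take layers $V_1,\dots,V_{\ell+1}$, each joined to the next, with $|V_i|=\lceil N\sin i\gamma\rceil$ for a large integer $N$. The diameter is $\ell$.

For every pair of distinct vertices in which the first reaches the second, spread one unit of flow uniformly over the paths between them. Each edge from $V_k$ to $V_{k+1}$ then carries
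$$\frac{\big(\sum_{i\le k}|V_i|\big)\big(\sum_{i>k}|V_i|\big)}{|V_k|\,|V_{k+1}|}$$
units. We have the identities
$$\sum_{i=1}^k\sin i\gamma=\frac{\sin\frac{k\gamma}2\,\sin\frac{(k+1)\gamma}2}{\sin\frac\gamma2},\qquad\sum_{i=k+1}^{\ell+1}\sin i\gamma=\frac{\cos\frac{k\gamma}2\,\cos\frac{(k+1)\gamma}2}{\sin\frac\gamma2}.$$
They show that, as $N\to\infty$, the load on every edge tends to
$$\frac1{4\sin^2(\gamma/2)}\le\frac1{\gamma^2}+\frac14<\frac{(\ell+3)^2}{\pi^2}\le\lambda .$$

So for large $N$ every load is at most $\lambda$. A pair disconnected by an edge set $C$ sends its entire unit of flow through $C$. Therefore $C$ disconnects at most $\lambda|C|$ pairs. ∎

## 5 Concluding remarks

We have determined, up to constant factors, the worst-case performance of sequential shortest-path routing in simple graphs as a function of $n$, $m$ and $OPT$. The rule of Kolliopoulos and Stein is optimal within this class. Our examples do not bound arbitrary polynomial-time algorithms. Indeed, on undirected and acyclic graphs they separate the whole class from the $O(\sqrt n)$-approximation of [2].

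The leading constants remain open. The constant $\pi$ is optimal for a single round of Far_Cut, but the total over all rounds may admit a better bound. A layered graph with edges in both directions shows that separating all pairs at distance at least $\ell$ can require $2n^2/(\ell+1)^2$ edges. The best asymptotic constant for that problem therefore lies between $2$ and $\pi^2$. We also do not know whether Theorem 4.1 extends to every constant stretch in undirected graphs.

## References

[1] C. Chekuri and S. Khanna. Edge-disjoint paths revisited. *ACM Transactions on Algorithms*, 3(4), Article 46, 2007. Preliminary version in Proc. SODA 2003.

[2] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2:137–146, 2006.

[3] J. Cheriyan, H. Karloff, and Y. Rabani. Approximating directed multicuts. *Combinatorica*, 25:251–269, 2005.

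[4] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4:507–518, 1975.

[5] A. Gupta. Improved results for directed multicut. In *Proceedings of the 14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[6] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *Journal of Computer and System Sciences*, 67:473–496, 2003.

[7] M. T. Hajiaghayi and F. T. Leighton. On the max-flow min-cut ratio for directed multicommodity flows. *Theoretical Computer Science*, 352:318–321, 2006.

[8] S. G. Kolliopoulos and C. Stein. Approximating disjoint-path problems using packing integer programs. *Mathematical Programming*, 99:63–87, 2004.

[9] K. Varadarajan and G. Venkataraman. Graph decomposition and a greedy algorithm for edge-disjoint paths. In *Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms*, 2004.
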